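# How much can a Langevin step size gain by looking at the momentum?

Claude

*Autonomous unpublished manuscript*

## Abstract

The autoMALA sampler draws its momentum first and chooses its step size afterwards. We ask how much any reversible sampler can gain from this freedom, with unlimited computation, as measured by the stationary expected squared jump distance. On smooth i.i.d. product targets, the high-dimensional optimum is the value of an optimal transport problem on the line, which we solve. It beats optimally tuned MALA, but by less than 15%. For every positive, continuously differentiable target with finite variance, we give a non-asymptotic bound showing that the usual $d^{-1/3}$ rate can be exceeded only if $x\cdot\nabla\log\pi(x)$ fluctuates strongly. The bound is attained, up to constants, along a family of spherically symmetric log-concave targets. On the steepest of these, a suitable step size rule has a spectral gap bounded below uniformly in the dimension. With identity mass matrix, MALA and autoMALA have gap $O(d^{-1}\log^{5/2}d)$ on the same target, however their step sizes are tuned.

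## 1 INTRODUCTION

The Metropolis-adjusted Langevin algorithm (MALA) explores a target $\pi\propto e^{-U}$ on $\mathbb R^d$ through moves
$$
x\mapsto x+\epsilon p-\tfrac{\epsilon^2}{2}\nabla U(x),\qquad p\sim N(0,I_d).
$$
The best constant step size is well understood. On product targets, $\epsilon^2$ should be of order $d^{-1/3}$ and the acceptance rate should be $0.574$ (Roberts and Rosenthal, 1998).

In autoMALA (Biron-Lattes et al., 2024), the step size is found by a doubling and halving search that runs after $p$ has been drawn. The search is meant to follow the local scale of the target, but it can also tell a favourable momentum from an unfavourable one. This could help even when the local scale hardly varies, and classical optimal scaling does not account for it. Indeed, Biron-Lattes et al. observe acceptance rates close to $0.574$ on Gaussian targets, and caution that the optimal value for their sampler may be different.

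In this work we optimize over all reversible ways of choosing $\epsilon\ge0$ from $(x,p)$. We obtain three results.

1. **A general bound** (Theorem 3.1). For any $C^1$ potential with finite variance, the expected squared jump is at most of order $d^{-1/3}$ times the total variance, plus a term measuring the fluctuations of $x\cdot\nabla U(x)$.
2. **The exact optimum for smooth products** (Theorem 3.3). As $d\to\infty$, the best rule improves on optimally tuned MALA by a universal factor strictly between $1$ and $1.15$. Numerically, the factor is about $1.14$, and $0.574$ is replaced by about $0.62$.
3. **Unbounded gains for steep targets** (Theorem 3.4). For $U\propto|x|^\beta$ with $2\le\beta\le d$, the best relative squared jump has order $d^{-1/3}+\sqrt{\beta/d}$. MALA and autoMALA, with identity mass matrix, achieve at most $1/\beta$ up to logarithms. Beyond $\beta=d^{1/3}$, steepness therefore hurts these samplers and helps the best rule. At $\beta=d$, one rule has a dimension-free spectral gap.

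The proofs are in the supplement.

**Related work.** The closest result is that of Roberts and Rosenthal (1998), whose expansion of the log acceptance ratio we use. Grazzi et al. (2026) extend their scaling limit to step sizes drawn independently of the state. Qin (2026) shows that such randomization improves the worst-case spectral gap. The lower bounds of Chewi et al. (2021), Lee et al. (2021) and Wu et al. (2022) concern a fixed step size.

General constructions of momentum-dependent step sizes are given by GIST (Bou-Rabee et al., 2024) and AutoStep (Liu et al., 2025), and we use their acceptance ratio. Liu et al. bound the jump in energy and leave the analysis of the squared jump distance for future work. For random walks, Bédard et al. (2012, 2014) derive scaling limits of particular schemes that try several steps along one direction. Pozza and Zanella (2024) bound the gain from choosing among finitely many proposals. Our rules choose from a continuum, and we identify the optimum over all of them.

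Two ingredients of our last example have precedents. Choosing a time step so as to conserve energy is an idea from geometric integration (Kane et al., 1999). Combining moves along and across level sets is the idea of Hug and Hop (Ludkin and Sherlock, 2023).

## 2 BACKGROUND

Throughout, $U\in C^1(\mathbb R^d)$ and $\pi\propto e^{-U}$ has finite covariance $\Sigma$. We translate $\pi$ to have mean zero. The mass matrix is the identity; any other fixed choice reduces to this one by a linear change of the target. The letters $c,C$ denote positive universal constants, and $\varphi,\Phi$ denote the standard normal density and distribution function.

Write $Y_\epsilon(x,p)=x+\epsilon p-\frac{\epsilon^2}{2}\nabla U(x)$. This is the position component of $L_\epsilon$, one leapfrog step followed by a momentum flip. The map $L_\epsilon$ is a volume-preserving involution. With $\bar\pi=\pi\otimes N(0,I_d)$, the log acceptance ratio is
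$$
\ell=\log\frac{\bar\pi(L_\epsilon(x,p))}{\bar\pi(x,p)}=\Lambda_{\epsilon^2}\big(x,Y_\epsilon(x,p)\big),
$$
where
$$
\Lambda_h(x,y)=U(x)-U(y)+\tfrac12(y-x)\cdot\big(\nabla U(x)+\nabla U(y)\big)-\tfrac h8\big(|\nabla U(y)|^2-|\nabla U(x)|^2\big).\tag{1}
$$
Note that $\Lambda_h(y,x)=-\Lambda_h(x,y)$.

For a stationary transition $(X,X')$ of a reversible kernel, define
$$
J=\mathbb E|X'-X|^2,\qquad \mathcal E(f)=\tfrac12\mathbb E\big(f(X')-f(X)\big)^2,\qquad \mathrm{Gap}=\inf_f\frac{\mathcal E(f)}{\mathrm{Var}_\pi f}.
$$
Testing on the coordinate functions gives
$$
\mathrm{Gap}\le J/(2\operatorname{tr}\Sigma).\tag{2}
$$

## 3 STEP SIZE RULES

One transition of a *step size rule* consists of:

1. **Momentum:** Given $X\sim\pi$, draw $p\sim N(0,I_d)$ independently.
2. **Selection:** Choose $\epsilon\ge0$ as any measurable, possibly randomized, function of $(X,p)$.
3. **Move:** Set $X'=Y_\epsilon(X,p)$.

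Here $\epsilon$ is the step actually taken. All searches, checks and Metropolis–Hastings tests belong to the selection, and a rejection is the choice $\epsilon=0$.

A rule is *reversible* if $(X,X')$ and $(X',X)$ have the same law. Examples include MALA with a position-dependent or randomized step size, and delayed rejection with single leapfrog steps that reuse the momentum. Let $J^*(\pi)$ be the supremum of $J$ over all reversible rules.

A rule is *dyadic* if $\epsilon\in\{0\}\cup\epsilon_0 2^{\mathbb Z}$ for a fixed $\epsilon_0>0$, and $(X,X',\epsilon)$ has the same law as $(X',X,\epsilon)$. Fixed-step MALA is dyadic. So are the adjusted kernels of autoMALA and AutoStep MALA, for every initial step size and every law of the thresholds $(a,b)$. Their reversibility check enforces the required symmetry.

### 3.1 General targets

Define the virial $V(x)=x\cdot\nabla U(x)$.

**Theorem 3.1 (Speed limit).** *For every target as in Section 2,*
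$$
J^*(\pi)\le C d^{-1/3}\operatorname{tr}\Sigma+\frac Cd\,\mathbb E\big[|X|^2(V(X)-d)_+\big].
$$

The quantity $\mathcal I=\mathbb E(V(X)-d)^2$ is the Fisher information of the scale family generated by $\pi$. By Cauchy–Schwarz,
$$
J^*(\pi)\le C\big(d^{-1/3}+\sqrt{\mathcal I}/d\big)\,(\mathbb E|X|^4)^{1/2}.\tag{3}
$$
For example, suppose $mI_d\preceq\nabla^2U\preceq\kappa mI_d$ with $m>0$. Integration by parts and $\operatorname{tr}\Sigma\le d/m$ give
$$
\mathcal I=d+\mathbb E[X^\top\nabla^2U(X)X]\le(1+\kappa)d.
$$
Log-concavity gives $(\mathbb E|X|^4)^{1/2}\le C\operatorname{tr}\Sigma$. So on every such target with $\kappa\le d^{1/3}$, every reversible rule has $\mathrm{Gap}\le Cd^{-1/3}$.

### 3.2 Dimensional scaling

**Assumption 3.2 (Smooth product).** The target $\pi_d$ has potential $U(x)=\sum_{i=1}^d\psi(x_i)$ for a fixed $\psi\in C^8(\mathbb R)$. The function $\psi$ and its first eight derivatives are bounded by a polynomial, and $e^{-\psi}$ has finite moments of all orders.

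Set
$$
c_3(x,p)=\frac{\psi'''(x)p^3}{12}-\frac{\psi'(x)\psi''(x)p}{4},\qquad \sigma^2=\mathbb E\,c_3(X_1,p_1)^2,\qquad Z_d=\frac{1}{\sigma\sqrt d}\sum_{i=1}^dc_3(X_i,p_i).
$$
We have $\sigma>0$, since otherwise $\psi'$ would be constant. For MALA with $\sigma\sqrt d\,\epsilon^3=\theta$, the normalized jump $\sigma^{2/3}d^{-2/3}J$ tends to $2\theta^{2/3}\Phi(-\theta/2)$. Its maximum is $W_0\approx0.621$, attained at acceptance rate $0.574$.

Let $q(t)=\Phi^{-1}(1-t)$ and define
$$
W(\alpha)=\int_0^\alpha\big(q(t)+q(\alpha-t)\big)^{2/3}\,dt,\qquad 0\le\alpha\le1.
$$

**Theorem 3.3 (Optimal scaling over all rules).** *The function $W$ has a unique maximizer $\alpha_*$, and $W_*=W(\alpha_*)$ satisfies $1<W_*/W_0<1.15$. Under Assumption 3.2,*
$$
\lim_{d\to\infty}\sigma^{2/3}d^{-2/3}J^*(\pi_d)=W_*.
$$
*For any sequence of reversible rules attaining this limit, every weak limit of $d^{-2/3}|X'-X|^2$ gives mass $\alpha_*$ to $(0,\infty)$.*

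A rough quadrature, not used in the proofs, gives $\alpha_*\approx0.62$ and $W_*/W_0\approx1.14$.

The statistic $Z_d$ is asymptotically standard normal and measures how favourable the momentum is. In the limit, a step of size $\theta$ from a state with score $z$ can be undone only from a state with score $z'=\theta-z$. A reversible rule is therefore a partial matching of the Gaussian distribution with itself, in which a matched pair earns $(z+z')^{2/3}$. The best matching discards the lowest scores and pairs the rest in opposite order.

In particular, no change to the thresholds, grid or reversibility check of autoMALA can gain 15% over tuned MALA in this limit. Any reversible rule that averages at least $1.15$ gradient evaluations per iteration has a smaller limiting squared jump per gradient.

### 3.3 Steep targets

For $2\le\beta\le d$, let $\pi_{d,\beta}$ have the convex potential $U(x)=\frac d\beta|x|^\beta$. With this normalization, $c\le\operatorname{tr}\Sigma\le1$.

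**Theorem 3.4 (Separation).** *There is a universal $d_0$ such that the following hold for $d\ge d_0$ and $2\le\beta\le d$.*

1. *$c\,\big(d^{-1/3}+\sqrt{\beta/d}\big)\le J^*(\pi_{d,\beta})\le C\,\big(d^{-1/3}+\sqrt{\beta/d}\big)$.*
2. *Every dyadic rule, and hence every mixture of dyadic rules, has $J\le C\beta^{-1}\log^{5/2}d$ and $\mathrm{Gap}\le C\beta^{-1}\log^{5/2}d$.*
3. *For $\beta=d$, some reversible rule has $\mathrm{Gap}\ge c$.*

Here $\mathcal I=\beta d$, so (3) is sharp throughout the range $2d\le\mathcal I\le d^2$.

The fast rule chooses a positive $\epsilon$ at which the leapfrog step conserves energy exactly. For these targets, that means solving a cubic. Part 2 shows that doubling and halving cannot exploit such steps, although they are available with constant probability.

## 4 CONCLUSION

Choosing the step size after seeing the momentum is worth less than 15% on high-dimensional smooth products. It can be worth a factor of nearly $d$ on a steep log-concave target. Strong fluctuations of the virial are necessary for any reversible rule to exceed the $d^{-1/3}$ rate.

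These results concern reversible kernels with one fresh momentum and a nonnegative scalar step. Our fast examples are spherically symmetric, so they are also easy to sample by other means. Their role is to show that the general bound is sharp and that the dyadic grid can be very costly. We do not know how much of the gain survives without symmetry, or when the energy-conserving step is found by approximate root finding.

# Supplementary Materials

## A PROOFS

Write $R=|X|$, $R'=|X'|$, $\Delta=X'-X$, $D=|\Delta|$, $V=V(X)$, $V'=V(X')$ and $\xi=p\cdot X/R$. The form of the move gives
$$
X\cdot\Delta=\epsilon R\xi-\epsilon^2V/2.\tag{4}
$$

### A.1 Proof of Theorem 3.1

Since $J\le4\operatorname{tr}\Sigma$, we may assume $d\ge7$. Choose, measurably in $X$, a $(d-2)$-dimensional subspace orthogonal to $X$ and $\nabla U(X)$. Let $\chi$ be the squared norm of the projection of $p$ onto it. Then $X$, $\xi\sim N(0,1)$ and $\chi\sim\chi^2_{d-2}$ are independent. Put
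$$
\tau=(V/\chi-1)_+,\qquad \zeta=|\xi|/\sqrt\chi .
$$

**Lemma A.1.** *Whatever the value of $\epsilon$, we have $\epsilon^2\chi\le D^2$. If $R'\le R$, then*
$$
D^2\le R^2\big(8\tau+(16\zeta)^{2/3}\big).
$$

*Proof.* Projecting $\Delta$ onto $X$ and onto the chosen subspace gives
$$
D^2\ge(X\cdot\Delta)^2/R^2+\epsilon^2\chi,
$$
which proves the first claim. If $R'\le R$, then $D^2\le-2X\cdot\Delta$. By (4),
$$
\epsilon^2V-2\epsilon R\xi\ \ge\ D^2\ \ge\ \frac{D^4}{4R^2}+\epsilon^2\chi .
$$
Set $t=D^2/R^2$ and use $\epsilon\le D/\sqrt\chi$ to obtain $t^2/4\le t\tau+2\sqrt t\,\zeta$. One of the two terms on the right is at least $t^2/8$. Hence $t\le8\tau$ or $t^{3/2}\le16\zeta$. ∎

For a reversible rule, swapping $X$ and $X'$ shows that, for $k=1,2$,
$$
\mathbb ED^{2k}\le2\,\mathbb E[D^{2k};R'\le R]\le2\,\mathbb E\Big[R^{2k}\big(8\tau+(16\zeta)^{2/3}\big)^k\Big].\tag{5}
$$
Now $\tau\le(V-d)_+/\chi+|d/\chi-1|$, and
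$$
\mathbb E\chi^{-1}=\mathbb E\zeta^2=\frac1{d-4},\qquad \mathbb E(d/\chi-1)^2=\frac{2d+24}{(d-4)(d-6)}.
$$
Take $k=1$ in (5), and use independence and Jensen's inequality. This proves the theorem. ∎

### A.2 Proof of Theorem 3.3

The proof uses an expansion that is uniform in the step size (Lemma A.2) and the solution of a transport problem (Lemma A.3). Write $\theta=\sigma\sqrt d\,\epsilon^3$, and define
$$
\hat h=D^2/d,\qquad \hat\theta=\sigma\sqrt d\,\hat h^{3/2},\qquad \hat\ell=\Lambda_{\hat h}(X,X').
$$
These depend on $(X,X')$ alone. Swapping $X$ and $X'$ fixes $\hat\theta$ and changes the sign of $\hat\ell$. Also $\hat\theta^{2/3}=\sigma^{2/3}d^{-2/3}D^2$.

**Lemma A.2.** *Regard $\ell,\hat\ell,\hat\theta$ as functions of $(X,p,\theta)$. For every $M<\infty$,*
$$
\sup_{0\le\theta\le M}\Big(|\ell-\theta Z_d+\theta^2/2|+|\hat\ell-\ell|+|\hat\theta-\theta|\Big)\to0
$$
*in probability under $\bar\pi$. Moreover, $Z_d\Rightarrow N(0,1)$.*

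*Proof.* The first term is the expansion of Roberts and Rosenthal (1998). We recall the argument to check uniformity. By (1) and Taylor's theorem, for $\epsilon\le1$ one coordinate contributes
$$
\ell_1=\sum_{j=3}^6c_j(x,p)\epsilon^j+\epsilon^7r(x,p,\epsilon),
$$
where the $c_j$ and $r$ are bounded by a fixed polynomial in $(x,p)$.

Since $L_\epsilon$ is a volume-preserving involution,
$$
\mathbb E\big[\ell_1+\tfrac12\ell_1^2\big]=\mathbb E\big[\ell_1(1-e^{\ell_1})+\tfrac12\ell_1^2(1+e^{\ell_1});\ \ell_1<0\big]=O(\mathbb E|\ell_1|^3)=O(\epsilon^9).
$$
Hence $\mathbb Ec_3=\mathbb Ec_4=\mathbb Ec_5=0$ and $\mathbb Ec_6=-\sigma^2/2$. Now sum over coordinates and use $\epsilon=O(d^{-1/6})$. The central limit theorem and the law of large numbers apply to sums that do not involve $\epsilon$. They give the uniform expansion of $\ell$ and the limit of $Z_d$.

Next, uniformly over $0<\theta\le M$,
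$$
\hat h/\epsilon^2=\big|p-\tfrac\epsilon2\nabla U(X)\big|^2/d=1+O_P(d^{-1/3}).
$$
This controls $\hat\theta-\theta$. Finally, with $F=(\psi')^2$,
$$
B:=|\nabla U(X')|^2-|\nabla U(X)|^2=\epsilon\sum_iF'(X_i)p_i+\frac{\epsilon^2}2\sum_i\big(F''(X_i)p_i^2-F'(X_i)\psi'(X_i)\big)+O_P(\epsilon^3d).
$$
Both sums are centred, the second by integration by parts. So $\epsilon^2B=O_P(d^{1/6})$, and $\hat\ell-\ell=-(\hat h-\epsilon^2)B/8=O_P(d^{-1/6})$, again uniformly. ∎

Call a measure $\mu$ on $\{(z,z'):z+z'\ge0\}$ *admissible* if both of its marginals are dominated by $\varphi(z)\,dz$. Let $\mu_\alpha$ be the image of Lebesgue measure on $(0,\alpha)$ under $t\mapsto(q(t),q(\alpha-t))$. Its marginals are $\varphi(z)1\{z>q(\alpha)\}\,dz$. It is admissible because $q(t)+q(\alpha-t)\ge q(t)+q(1-t)=0$.

**Lemma A.3.** *If $\mu$ is admissible with mass $\alpha$, then $\int(z+z')^{2/3}d\mu\le W(\alpha)$. Equality holds for $\mu_\alpha$, and it requires $\mu$ to have the marginals of $\mu_\alpha$. The function $W$ is strictly concave.*

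*Proof.* Let $T(z)$ be the mass that the first marginal gives to $(z,\infty)$, and define $T'(z')$ likewise from the second. Under $\mu$, each of $T,T'$ is distributed as Lebesgue measure on $(0,\alpha)$. Domination gives $z\le q(T)$ and $z'\le q(T')$. Thus
$$
\int(z+z')^{2/3}d\mu\le\int\big(q(T)+q(T')\big)^{2/3}d\mu,
$$
with strict inequality unless $z=q(T)$ and $z'=q(T')$ almost everywhere.

We use the following classical fact (Tchen, 1980). Among all couplings of two integrable laws, the oppositely ordered coupling maximizes the expectation of every concave function of the sum. By monotone approximation, this applies to the function equal to $x^{2/3}$ for $x\ge0$ and to $-\infty$ otherwise. The last integral is therefore at most $W(\alpha)$.

A proper mixture of $\mu_{\alpha_1}$ and $\mu_{\alpha_2}$, with $\alpha_1\ne\alpha_2$, is admissible and does not have the marginals of any $\mu_\alpha$. This gives strict concavity. ∎

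Since $W$ is also continuous, it has a unique maximizer $\alpha_*$.

**Upper bound.** Take any sequence of reversible rules. Under Assumption 3.2, $V-d$ is a sum of $d$ centred i.i.d. variables with all moments finite. Hence
$$
\|\tau\|_{L^4}=O(d^{-1/2}),\qquad \|R^2\|_{L^4}=O(d),\qquad \mathbb E\zeta^{4/3}=O(d^{-2/3}).
$$
Then (5) with $k=2$ gives $\mathbb ED^4=O(d^{4/3})$. So $\hat\theta^{2/3}$ is uniformly integrable. Since $\epsilon^2\le D^2/\chi$, the selected $\theta$ is tight.

Pass to a subsequence along which $(\theta,Z_d)\Rightarrow(\Theta,Z)$. By Lemma A.2,
$$
(\hat\theta,\hat\ell)\Rightarrow(\Theta,\ \Theta Z-\Theta^2/2).
$$
By reversibility, this limit law is invariant under a change of sign of its second coordinate. On $\{\Theta>0\}$, that change replaces $Z$ by $\Theta-Z$.

Let $\mu$ be the law of $(Z,\Theta-Z)$ restricted to $\{\Theta>0\}$. It is symmetric and $Z\sim N(0,1)$, so it is admissible. Along the subsequence,
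$$
\sigma^{2/3}d^{-2/3}J\to\mathbb E\Theta^{2/3}=\int(z+z')^{2/3}d\mu\le W\big(\mathbb P(\Theta>0)\big)\le W_*.
$$
This proves the upper bound. It also shows that attaining $W_*$ forces $\mathbb P(\Theta>0)=\alpha_*$.

**Lower bound.** Fix $n$, let $\alpha=\alpha_*$, and let $I_i$ be the image under $q$ of $((i-1)\alpha/n,\,i\alpha/n)$. Define
$$
g_n(z,z')=\frac n\alpha\varphi(z)\varphi(z')\sum_{i=1}^n1\{z\in I_i,\ z'\in I_{n+1-i}\},\qquad w(z,\theta)=\frac{g_n(z,\theta-z)}{\varphi(z)}.
$$
The function $g_n$ is symmetric. The function $w$ is bounded and satisfies $\int_0^\infty w(z,\theta)\,d\theta\le1$.

Consider the following rule. Propose $\theta>0$ from the sub-probability density $w(Z_d,\cdot)$, and stay put with the remaining probability. With $Z_d'=Z_d\circ L_\epsilon$, accept with probability
$$
1\wedge\frac{e^\ell\,w(Z_d',\theta)}{w(Z_d,\theta)}.
$$
The accepted triples $(x,p,\theta)$ have density $\bar\pi\cdot\min\{w(Z_d,\theta),e^\ell w(Z_d',\theta)\}$. This density is invariant under $L_\epsilon$, so the rule is reversible.

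Fix $\theta>0$. The measure $\nu_d=(1\wedge e^\ell)\bar\pi$ is $L_\epsilon$-invariant and dominated by $\bar\pi$. So Lemma A.2 applies at both $(x,p)$ and $L_\epsilon(x,p)$. Outside a set of vanishing $\nu_d$-measure,
$$
\ell=\theta Z_d-\theta^2/2+o(1),\qquad -\ell=\theta Z_d'-\theta^2/2+o(1),
$$
and therefore $Z_d'=\theta-Z_d+o(1)$. The accepted measure at this $\theta$ is at most $\|w\|_\infty\nu_d$, so the exceptional set is negligible.

The function $w(\cdot,\theta)$ has finitely many discontinuities. Symmetry of $g_n$ gives $e^{\theta z-\theta^2/2}w(\theta-z,\theta)=w(z,\theta)$. Consequently,
$$
\mathbb E\min\{w(Z_d,\theta),e^\ell w(Z_d',\theta)\}\to\int g_n(z,\theta-z)\,dz.
$$
Using $\hat\theta\to\theta$ and Fatou's lemma in $\theta$,
$$
\liminf_{d\to\infty}\sigma^{2/3}d^{-2/3}J^*(\pi_d)\ge\iint(z+z')_+^{2/3}g_n(z,z')\,dz\,dz'.
$$
As $n\to\infty$, the measures $g_n\,dz\,dz'$ converge weakly to $\mu_{\alpha_*}$. The lower limit of the right side is therefore at least $W_*$.

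**Comparison with MALA.** The measure $\mu$ arising from optimally tuned MALA has marginal density $\min\{\varphi(z),\varphi(\theta-z)\}$. By the equality case of Lemma A.3, $W_0<W_*$.

For the other direction, Jensen's inequality and $\int_0^\alpha q=\varphi(q(\alpha))$ give
$$
W(\Phi(x))^3\le4\Phi(x)\varphi(x)^2=:e^{G(x)}.
$$
Since $\Phi$ is log-concave, $G''\le-2$. The values $\Phi(0.3)\approx0.61791$ and $\varphi(0.3)\approx0.38139$ give $e^{G(0.3)}<0.3596$ and $|G'(0.3)|<0.02$. Hence $W_*^3<0.3596\,e^{0.0001}<0.36$, so $W_*<0.712$. Finally,
$$
W_0\ge2(1.12)^{2/3}\Phi(-0.56)>0.620,
$$
and $0.712/0.620<1.15$. ∎

### A.3 Proof of Theorem 3.4

Here $V=dR^\beta$ and $\nabla U(X)=VX/R^2$. The variable $V/\beta$ has the Gamma law with shape $a=d/\beta\ge1$ and unit scale. Thus $\mathcal I=\beta d$, and Jensen's inequality gives $\mathbb ER^2\le1$ and $\mathbb ER^4\le2$.

Define
$$
A=\big\{d+\sqrt{\beta d}\le V\le d+2\sqrt{\beta d}\big\}.
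$$
Its probability is a positive continuous function of $a\ge1$, with a positive limit as $a\to\infty$. So $\mathbb P(A)\ge c$. On $A$ we have $R\ge1$, so $\operatorname{tr}\Sigma\ge c$.

Let $\chi_1=|p|^2-\xi^2\sim\chi^2_{d-1}$. It is independent of $(X,\xi)$, and $D^2\ge\epsilon^2\chi_1$. With $u=\epsilon/R$,
$$
R'^2/R^2=(1+u\xi-u^2V/2)^2+u^2\chi_1.\tag{6}
$$

**Part 1.** The upper bound is (3). For the lower bound, note from (6) that for $u>0$ the condition $R'=R$ reads
$$
u\,(b^2+\chi_1-V)=-2\xi,\qquad b=uV/2-\xi.\tag{7}
$$
Suppose $\xi<0$. The left side vanishes at $u=0$, tends to infinity, and is increasing wherever it is positive. So (7) has a unique positive root. Define the rule $K_0$ by taking this root when $\xi<0$, and $\epsilon=0$ otherwise. By (1), its moves have $\ell=0$.

The law of $(X,X')$ under $K_0$ is invariant under orthogonal maps applied to both points. Any two points of equal norm are exchanged by a reflection. Averaging a test function over the orthogonal group therefore shows that $K_0$ is reversible.

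Consider the event
$$
A\cap\{-2\le\xi\le-1\}\cap\{d/2\le\chi_1\le d\},
$$
which has probability at least $c$. On it, (7) gives $ub^2\ge2$ and $b^2\ge\sqrt{\beta d}$. For large $d$, this forces $b\ge4$. Since $V\le3d$, we have $b\le3ud/2+2$, and hence $b\le3ud$. It follows that
$$
u^3\ge\frac{2}{9d^2},\qquad u^2\ge\frac{\sqrt{\beta d}}{9d^2}.
$$
On this event, the angle $\vartheta$ between $X$ and $X'$ therefore satisfies
$$
\sin^2\vartheta=u^2\chi_1\ge c\big(d^{-1/3}+\sqrt{\beta/d}\big).\tag{8}
$$
Since $D\ge R\sin\vartheta$ and $R\ge1$, the lower bound follows.

**Part 2.** Let $\lambda=\log d$ and $\delta=\epsilon^2d$. On $\{\epsilon>0\}$, equation (4) expresses $\xi$ as a function of $(X,X',\epsilon)$. Let $\xi'$ be the same function of $(X',X,\epsilon)$, so that
$$
-X'\cdot\Delta=\epsilon R'\xi'-\epsilon^2V'/2.\tag{9}
$$
Let $E$ be the event
$$
\epsilon>0,\qquad R,R'\in[\tfrac12,2],\qquad V,V'\le3d\lambda,\qquad |\xi|,|\xi'|\le2\sqrt\lambda,\qquad D^2\ge\delta/2.
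$$
It is invariant under swapping $X$ and $X'$.

The Chernoff bound for the Gamma law bounds the lower tail of $R^\beta$ at $t<1$, and its upper tail at $t>1$, by $(te^{1-t})^a$. Apply it at $t=2^{-\beta}$, $2^\beta$ and $3\lambda$. Gaussian and chi-squared tail bounds, together with the symmetry of the rule, then give $\mathbb P(\epsilon>0,E^c)\le Cd^{-2}$. Since $\mathbb ED^4\le32$, Cauchy–Schwarz shows that $E^c$ contributes at most $C/d$ to $J$.

Put $H(t)=\delta t^{\beta/2}/2-t$. Adding and subtracting (4) and (9) gives, on $E$,
$$
\big|D^2-\epsilon^2(V+V')/2\big|\le8\epsilon\sqrt\lambda,\qquad \big|H(R'^2)-H(R^2)\big|\le8\epsilon\sqrt\lambda.\tag{10}
$$
Let $\delta_0=2^{11}\lambda/\beta$. If $\delta\le\delta_0$, the first inequality gives $D^2\le C\lambda^2/\beta$. Also $\delta\le2D^2\le32$ on $E$. This leaves at most $C\lambda$ values of the dyadic grid.

Fix one of these values $\epsilon_j$, so that $\delta=\epsilon_j^2d>\delta_0$. Then $8\epsilon_j\sqrt\lambda\le\delta/4$. On $E\cap\{\epsilon=\epsilon_j\}$, the first inequality in (10) gives $D^2\le4\delta\lambda$ and $\max(V,V')\ge d/4$. By symmetry,
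$$
\mathbb P(E,\ \epsilon=\epsilon_j)\le2\,\mathbb P(E,\ \epsilon=\epsilon_j,\ V'\ge d/4).
$$
On the interval $\{t\in[\frac14,4]:t^{\beta/2}\ge\frac14\}$, we have $H'\ge\delta\beta/64-1\ge\delta\beta/128$. The second inequality in (10) therefore confines $R'=|Y_{\epsilon_j}(X,p)|$ to an interval determined by $X$ and $\epsilon_j$, of length at most $C\epsilon_j\sqrt\lambda/(\delta\beta)$.

Given $X$, the variable $|Y_{\epsilon_j}(X,p)|/\epsilon_j$ has a noncentral chi law. This is a Poisson mixture of central chi laws, whose densities are bounded by a universal constant. Hence
$$
\mathbb P(E,\ \epsilon=\epsilon_j)\le\frac{C\sqrt\lambda}{\delta\beta}.
$$
Each remaining grid value thus contributes at most $C\lambda^{3/2}/\beta$ to $J$. Summing proves the bound on $J$, and (2) gives the bound on the gap.

**Part 3.** Now $U(x)=|x|^d$ and $R^d\sim\mathrm{Exp}(1)$. We construct a reversible rule $K_1$ that mixes the radius, and use the equal mixture of $K_0$ and $K_1$. Write $\mathcal E_0,\mathcal E_1$ for their Dirichlet forms.

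*The radial rule.* Let $k(x)=\max(1,|x|^d)$ and $\rho(x)=|x|/(d\,k(x))$. For a small universal $\eta>0$, let $S(x)=[\eta\rho(x)/4,\,4\eta\rho(x)]$. The rule $K_1$ draws $\epsilon$ log-uniformly from $S(x)$ and proposes $y=Y_\epsilon(x,p)$. It accepts with probability $(1\wedge e^\ell)\,1\{\epsilon\in S(y)\}$. The density of $\epsilon$ on $S(x)$ is $1/(\epsilon\log16)$ for every $x$, so the rule is reversible.

Parametrize the radius by
$$
s=d\log R\quad(R\le1),\qquad s=R^d-1\quad(R\ge1).
$$
The stationary density of $s$ lies between $e^{-1-|s|}$ and $e^{-|s|}$.

Suppose that $\epsilon=v\rho(x)$ with $v\in[\eta,2\eta]$, that $|\xi|\le1$, and that $\chi_1\le2d$. Let primes refer to the proposal, and write $k=k(x)$. Substituting $u=v/(dk)$ in (6) gives, with universal implied constants,
$$
d\log(R'/R)=\frac vk\big(\xi+O(\eta)\big),\qquad \partial_\xi\big(d\log R'\big)=\frac vk\big(1+O(\eta)\big).
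$$
The derivative of $s$ with respect to $t=d\log R$ is $\max(1,e^t)$. It equals $k(1+O(\eta))$ between the two radii. Therefore
$$
s'-s=v\big(\xi+O(\eta)\big),\qquad \partial_\xi s'=v\big(1+O(\eta)\big),\qquad \rho(y)=\rho(x)\big(1+O(\eta)\big).
$$

Each term in (1) is $O(\eta)$. First, $U(y)-U(x)=R^d\,O(\eta/k)$. Second, $\epsilon|\nabla U|=O(\eta)$ at both points. Third,
$$
\Delta\cdot\big(\nabla U(x)+\nabla U(y)\big)=\frac V{R^2}\,x\cdot\Delta+\frac{V'}{R'^2}\,(x\cdot\Delta+D^2),
$$
where $V,V'=O(dk)$ and $|x\cdot\Delta|+D^2=O\big(\eta R^2/(dk)\big)$.

Fix $\eta$ small enough. The proposals just considered are then accepted with probability at least $1/2$. So, from every $x\ne0$, the law of the next value of $s$ dominates $c$ times Lebesgue measure on $[s-\eta/2,s+\eta/2]$. For a radial function $g$, viewed as a function of $s$, this yields
$$
\mathcal E_1(g)\ge c\iint_{|s-s'|\le\eta/2}\big(g(s)-g(s')\big)^2e^{-|s|}\,ds\,ds'\ge c\,\mathrm{Var}_\pi g.\tag{11}
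$$
For the last inequality, cut the line into cells of length $\eta/4$. The double integral controls the weighted variances within cells and the weighted squared differences of neighbouring cell averages. The Poincaré inequality for the two-sided geometric law on $\mathbb Z$ then controls the variance of the cell averages.

*Combining the rules.* For $f\in L^2(\pi)$, let $\bar f(r)$ and $n(r)$ be the mean and standard deviation of $f$ on the sphere of radius $r$. Then
$$
\mathrm{Var}_\pi f=\mathrm{Var}\,\bar f(R)+\mathbb E\,n(R)^2.
$$
The rule $K_1$ commutes with rotations. So, given $(R,R')$, each of $X$ and $X'$ is uniform on its sphere, and
$$
\mathbb E\big[(f(X')-f(X))^2\mid R,R'\big]\ge\big(\bar f(R')-\bar f(R)\big)^2+\big(n(R')-n(R)\big)^2.
$$
By (11),
$$
\mathcal E_1(f)\ge c\,\big(\mathrm{Var}\,\bar f(R)+\mathrm{Var}\,n(R)\big).\tag{12}
$$

Under $K_0$, given $R$ and $\vartheta$, the direction of $X$ moves to a uniform point at angle $\vartheta$. On spherical harmonics of degree $j$, this averaging operator has eigenvalue
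$$
\mathbb E(\cos\vartheta+i\omega\sin\vartheta)^j,
$$
where $\omega$ is one coordinate of a uniform point on $S^{d-2}$. This is Laplace's integral formula (Müller, 1966).

For $j=1$, the eigenvalue is $\cos\vartheta\le1-\frac12\sin^2\vartheta$. For $j\ge2$, its modulus is at most
$$
\mathbb E(\cos^2\vartheta+\omega^2\sin^2\vartheta)\le1-\tfrac12\sin^2\vartheta.
$$
Using (8) with $\beta=d$, and the independence of $(\xi,\chi_1)$ from $X$, we obtain
$$
\mathcal E_0(f)\ge\tfrac12\mathbb E\big[n(R)^2\sin^2\vartheta\big]\ge c\,\mathbb E\big[n(R)^2;A\big].\tag{13}
$$

Finally,
$$
\mathbb P(A)\,\big(\mathbb E\,n(R)\big)^2\le2\,\mathbb E\big[n(R)^2;A\big]+2\,\mathrm{Var}\,n(R).
$$
Together with (12) and (13), this gives $\mathrm{Var}_\pi f\le C\big(\mathcal E_0(f)+\mathcal E_1(f)\big)$. The equal mixture of $K_0$ and $K_1$ is therefore a reversible rule with $\mathrm{Gap}\ge c$. ∎
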